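# Efficient Oblivious Transfer on Every Feasible Network via Neighborhood Secret Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure computation without an honest majority relies on oblivious transfer (OT), and standard protocols need an OT channel between every two parties. Kumaresan, Raghuraman and Sealfon determined which sparser graphs of OT channels suffice against $t$ passively corrupted parties out of $n$. Their protocols, however, are efficient only for extreme values of $t$. We give a polynomial-time protocol for every feasible graph and every threshold. It is perfectly private and makes two oblivious linear evaluations per edge, all in parallel. The key idea comes from sparse secure aggregation: the secret attached to a node is shared only within that node's neighborhood. We first show that the protocol is private exactly on the feasible graphs, and that three runs of it give security with abort against active adversaries. We then prove that the OT capacity of every network equals a minimum cut up to a factor $O(\log n\,(\log\log n)^2)$. On Erdős–Rényi graphs above an explicit density, the factor is constant.

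## 1 Introduction

Oblivious transfer is complete for secure computation, even when most parties are corrupted [GMW87, Kil88, IPS08]. It is also expensive, since an OT channel must come from public-key operations, trusted setup or a physical link. It is therefore natural to install OT channels on the edges of a graph $G$, and to let the other pairs obtain OT with the help of the network.

Suppose that $t\ge n/2$ of the $n$ parties may be corrupted, and put $k=n-t$. Harnik, Ishai and Kushilevitz [HIK07] showed that general secure computation is impossible if two disjoint sets of $k$ parties have no edge between them. Kumaresan, Raghuraman and Sealfon [KRS16] proved that this is the only obstruction for passive adversaries. Their general protocols are recursive, with polynomial running time when $n-t$ is constant and quasi-polynomial running time when $t-n/2$ is constant. This leaves a basic question open: *does every network on which OT is possible admit an efficient protocol?*

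**Contributions.** We answer this question affirmatively. Let $A$ be the sender and $B$ the receiver. Let $\mu$ be the least number of edges between two disjoint $k$-sets, one containing $A$ and the other containing $B$. The feasibility condition of [KRS16] is $\mu\ge1$.

- Whenever $\mu\ge1$, our protocol gives perfectly private OT in a constant number of rounds, with $O(\log n)$ bit OTs per edge (Theorem 2).
- The same condition suffices for efficient security with abort against active adversaries (Theorem 3).
- The OT capacity is at most $\mu$ and at least $\Omega(\mu/(\log n\,(\log\log n)^2))$ (Theorem 4). On $G(n,p)$ it is $\Theta(pk^2)$ once $p\ge48\ln(en/k)/k$ (Theorem 5).

To our knowledge, none of these results was known for general graphs and thresholds. Table 1 compares them with earlier work.

| | This work | [KRS16] | [HIK07] |
|---|---|---|---|
| Graph topology | every feasible graph | every feasible graph | specially designed graphs with $O(n)$ edges |
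| Running time | polynomial for every $t$ | polynomial for $t=n-O(1)$, quasi-polynomial for $t=n/2+O(1)$ | polynomial for $t\le(1-\Omega(1))n$ |

*Table 1: Protocols that use OT channels on an incomplete graph.*

**Related work.** Choi, Sohn, Han and Moon [CSHM20] made secure aggregation cheaper by sharing each client's secrets only among its neighbors in a sparse graph. Bell et al. [BBG+20] proposed this independently. The analysis in [CSHM20] covers arbitrary graphs and depends on which nodes keep enough surviving neighbors. We borrow both the neighborhood sharing and this way of classifying nodes.

A second line of work combines several OT candidates, some of them faulty, into secure OT [PW08, HIKN08, IMSW14, CDFR17]. These *combiners* use polynomial sharing, packed sharing [FY92], or a sharing scheme paired with its dual, as in [CDM00]. The closest is [CDFR17], which derives actively secure combiners for general corruption patterns from secret sharing. Our protocol can be viewed as a combiner whose candidates are the directed edges of $G$. The new observation is that Shamir sharing followed by neighborhood sharing handles the corruption pattern of every feasible graph, with one field element per candidate.

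Our active protocol uses the notion of additive attacks [GIP+14] and a sacrifice check in the style of [DPSZ12]. Our capacity upper bound combines the partition argument of [HIK07] with the entropy method of [WW14].

## 2 Background

**OT networks.** The parties form a set $V$ of size $n$, and every pair has a private authenticated channel. The OT channels form a simple graph $G=(V,E)$. We write $N[v]$ for the set consisting of $v$ and its neighbors. Throughout, $n/2\le t\le n-1$ and $k=n-t$. For smaller $t$, no OT channel is needed against a passive adversary [BGW88].

A *split* is a pair $(H,H')$ of disjoint $k$-sets with $A\in H$ and $B\in H'$. Thus $\mu$ is the minimum, over all splits, of the number of edges between $H$ and $H'$.

**Cryptographic primitives.** In an *oblivious linear evaluation* (OLE) over $\mathbb F=\mathbb F_q$, the sender inputs $(a,c)$ and the receiver inputs $b$. The receiver learns $ab+c$, and the sender learns nothing. For $q=2$ this is bit OT. We model each edge as an ideal OLE oracle that can be called in either direction.

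For $q=2^s$, the following known reductions translate between OLE and bit OT.

- **(R1)** Against passive adversaries, $O(s)$ bit OTs give one OLE with perfect privacy, because multiplication in $\mathbb F_{2^s}$ has bilinear complexity $O(s)$ [CC88, STV92].
- **(R2)** Against passive adversaries, for infinitely many $s$, one OLE gives $\Omega(s)$ bit OTs with perfect privacy, by reverse multiplication-friendly embeddings [CCXY18].
- **(R3)** If all participants are pairwise joined by OT channels, any circuit can be computed with polynomial overhead against any number of corruptions. Privacy is perfect in the passive case [GMW87]. In the active case, security is statistical, composable and with abort [IPS08].

**Sparse secure aggregation [CSHM20].** In that protocol, node $v$ distributes shares of its secrets over $N[v]$, and inputs are hidden by masks attached to edges. Node $v$ is called *informative* if enough members of $N[v]$ survive for its secrets to be recovered. We apply the same count to honest parties instead of surviving ones. A node with enough honest neighbors has a secret that the adversary cannot recover, even if the node itself is corrupted.

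## 3 Suggested algorithm

The receiver shares $b$ with a polynomial $g$ of degree $t$, which no coalition of $t$ other parties can decode. The sender chooses coefficients $a_v$ such that the corresponding combination of the shares equals $ab$.

The sender cannot hand $a_v$ to party $v$, because $k\le t$ of these coefficients may reveal $a$. It therefore splits $a_v$ among $N[v]$. Each neighbor of $v$ has an OT channel to $v$, so its piece can be multiplied obliviously with the share of $v$.

An *arc* is an ordered pair $e=(u,v)$ with $u\in N[v]$. Its *tail* is $u$ and its *head* is $v$. Let $J$ be the set of arcs. An OLE on a loop $(v,v)$ is a local computation. Assume $q\ge n$, and fix distinct points $\xi_v\in\mathbb F$ with $\xi_B=0$.

> **Algorithm 1: OLE by neighborhood sharing**
>
> **Input:** $A$ holds $(a,c)$ and $B$ holds $b$.
>
> **Step 0. Encode inputs.**
> $B$ picks a uniform polynomial $g$ of degree at most $t$ with $g(0)=b$, and sends $g(\xi_v)$ to each $v$.
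> $A$ picks $(a_v)_{v\in V}$ uniformly, subject to $\sum_v a_v=a$ and $\sum_v a_v\xi_v^i=0$ for $1\le i\le t$.
>
> **Step 1. Share within neighborhoods.**
> For each $v$, $A$ splits $a_v$ into uniform additive shares $(x_{uv})_{u\in N[v]}$.
> It picks an independent uniform mask $r_{uv}$ for each arc and sends $(x_{uv},r_{uv})$ to $u$.
> It sends $\tau=c-\sum_{e\in J}r_e$ to $B$.
>
> **Step 2. Collect masked products.**
> On each arc $(u,v)$, the parties run an OLE in which $u$ inputs $(x_{uv},r_{uv})$ and $v$ inputs $y_{uv}=g(\xi_v)$.
> Party $v$ forwards $z_{uv}=x_{uv}y_{uv}+r_{uv}$ to $B$.
>
> **Step 3. Unmask.**
> $B$ outputs $\tau+\sum_{e\in J}z_e$.

The analysis uses the spaces

$$\mathcal Y=\{(g(\xi_v))_{(u,v)\in J}:\deg g\le t\},\qquad \mathcal X_a=\{x\in\mathbb F^J:\langle x,y\rangle=a\,y_{BB}\text{ for all }y\in\mathcal Y\}.$$

The constraints in Step 0 say that $\sum_v a_vg(\xi_v)=a\,g(0)$ for every $g$ of degree at most $t$. Hence $x$ is uniform on $\mathcal X_a$, which is a coset of $\mathcal Y^\perp$. Likewise, $y$ is uniform on $\{y\in\mathcal Y:y_{BB}=b\}$.

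As an example, take $V=\{A,B,P,Q\}$ and $t=2$, with edges $AP$ and $AQ$. The coalition $\{B,Q\}$ learns $a_B$, and would recover $a$ if it also learned $a_Q$. But one additive share of $a_Q$ stays with $A$, so $a$ remains hidden.

## 4 Theoretical analysis

### 4.1 Performance metrics

**Definition 1.** A protocol for $\ell$ OLEs from $A$ to $B$ is *reliable with error $\varepsilon$* if, for all inputs, the output of $B$ is wrong with probability at most $\varepsilon$. It is *private with error $\varepsilon$* if the view of any passive coalition of at most $t$ parties can be simulated, within statistical distance $\varepsilon$, from the coalition's inputs and outputs. We say *perfectly* when $\varepsilon=0$.

**Definition 2.** A protocol is *actively secure with error $\varepsilon$* if it emulates ideal OLE within statistical distance $\varepsilon$ against a static adversary that fully controls at most $t$ parties. The ideal adversary may force $B$ to output $\bot$.

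**Definition 3.** A rate $R$ is *achievable* if there are protocols for $\ell_i\to\infty$ OLEs, reliable and private with errors $\varepsilon_i\to0$, that call each edge at most $N_i$ times, where $\ell_i/N_i\to R$. The *capacity* $\mathrm{Cap}_q$ is the supremum of the achievable rates, or $0$ if there are none.

### 4.2 Results for a general graph $G$

**Theorem 1.** Algorithm 1 is perfectly reliable on every graph.

*Proof.* The output equals $\tau+\sum_er_e+\langle x,y\rangle=c+ab$. ∎

Privacy depends on the following counterpart of an informative node.

**Definition 4.** Given a set $H$ of honest parties, node $v$ is *shielded* if $N[v]\cap H\ne\varnothing$.

**Lemma 1.** Let $C\subseteq V$ with $|C|\le t$.

1. If $B\notin C$, some $y^1\in\mathcal Y$ with $y^1_{BB}=1$ vanishes on all arcs with head in $C$.
2. If $A\notin C$ and $\mu\ge1$, some $x^1\in\mathcal X_1$ vanishes on all arcs with tail in $C$.

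*Proof.* For the first part, take $g(\xi)=\prod_{v\in C}(1-\xi/\xi_v)$.

For the second part, let $H=V\setminus C$, and let $W$ be the set of unshielded nodes. Then $W$ is disjoint from $H$ and has no edge to $H$. If $B\in W$ and $|W|\ge k$, suitable subsets of $H$ and $W$ form a split with no edge, contradicting $\mu\ge1$.

So either $B$ is shielded, or at least $n-k+1=t+1$ nodes are shielded. In both cases there are constants $\lambda_v$ such that

$$g(0)=\sum_{v\notin W}\lambda_v\,g(\xi_v)\qquad\text{whenever }\deg g\le t.$$

For each $v\notin W$, choose one $u\in N[v]\cap H$ and set $x^1_{uv}=\lambda_v$. Set all other coordinates to zero. ∎

Adding a multiple of $x^1$ or $y^1$ changes the encoded input without changing any coordinate that the coalition holds. This leads to our main theorem, proved in Appendix A.1.

**Theorem 2.** Algorithm 1 is perfectly private if and only if $\mu\ge1$. In that case it has a polynomial-time simulator, even for adaptive corruptions.

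Algorithm 1 thus works whenever any protocol does, and it never needs to test the condition $\mu\ge1$. The same graphs also withstand active attacks.

**Theorem 3.** If $\mu\ge1$, there is a constant-round, polynomial-time protocol with $6|E|$ OLE calls that is actively secure with error $2/q$. Its simulator is straight-line and runs in polynomial time.

The proof is in Appendix A.2. It shows that Algorithm 1 is already perfectly secure when $A$ or $B$ is actively corrupted. When both are honest, the other parties can only add an affine error, which a check between $A$ and $B$ detects.

**Corollary 1.** Suppose that $G$ has an edge between every two disjoint $k$-sets. Using bit-OT channels on $G$, the parties can compute any circuit with polynomial overhead. Against $t$ passive corruptions the protocol is perfectly private. Against $t$ active corruptions it can be made statistically secure with abort.

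The proof is in Appendix A.3. The hypothesis is necessary by [HIK07].

The next theorem, proved in Appendix A.4, shows that $\mu$ also measures how much OT a network can deliver.

**Theorem 4.** For every field, $\mathrm{Cap}_q\le\mu$. Conversely, let $k\ge2$, $L=\lfloor\log_2(k-1)\rfloor+2$ and $L'=\lfloor\log_2L\rfloor+1$. If $q\ge n^4$, then

$$\mathrm{Cap}_q\ \ge\ \frac{\mu}{16\,L\,L'^2}.$$

Given the value of $\mu$, a perfectly reliable and private polynomial-time protocol attains this rate.

**Remark 1.** For $k=1$, the only split is $(\{A\},\{B\})$, so $\mathrm{Cap}_q=\mu$. By (R1) and (R2), the lower bounds in Theorems 4 and 5 also hold for bit OT, up to an absolute constant factor.

### 4.3 Results for an Erdős–Rényi graph $G$

Let $G\sim G(n,p)$, and define

$$p^\star=\frac{\ln(en/k)}{k},\qquad \zeta=\Big(\frac{k}{en}\Big)^k\le\frac1{en}.$$

The adversary may choose its coalition after seeing $G$. The following theorem is proved in Appendix A.5.

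**Theorem 5.**

1. If $p\ge3p^\star$, then with probability at least $1-\zeta$, Algorithm 1 is perfectly private for all pairs $(A,B)$.
2. If $p\ge48p^\star$ and $q\ge4n$, then with probability at least $1-2\zeta$, all pairs satisfy $pk^2/40\le\mathrm{Cap}_q\le2pk^2$.

**Remark 2.** These bounds hold for every finite $n$, and the failure probabilities vanish as $n\to\infty$. When a constant fraction of the parties is honest, constant average degree suffices. Any chosen pair can then obtain $\Omega(n)$ OLEs from two calls per edge.

## 5 Conclusion

Sharing each node's coefficient within its neighborhood turns the feasibility condition for OT networks into an efficient protocol. The same condition governs passive and active security, and the associated minimum cut determines the capacity up to a nearly logarithmic factor. We do not know whether this factor can be made constant on all graphs. Our capacity bounds concern passive adversaries, and our active protocol is analyzed for static corruptions.

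## Appendix A. Proofs

### A.1 Proof of Theorem 2

We prove two lemmas in a form that also serves for Theorem 4. Write $\circ$ for the coordinatewise product.

A *product scheme* of size $\ell$ on an index set $J$ consists of two encoders $X,Y:\mathbb F^\ell\to\mathbb F^J$ and a linear map $D:\mathbb F^J\to\mathbb F^\ell$. Each encoder is a linear function of its input and of uniform coins, and

$$D\big(X(a)\circ Y(b)\big)=a\circ b$$

for all inputs and coins. An encoder *hides* $S\subseteq J$ if its restriction to $S$ has the same distribution for every input.

When $J$ is a multiset of arcs, call the scheme *admissible* if the following hold for every $C\subseteq V$ of size $t$:

- if $A\notin C$, then $X$ hides the arcs with tail in $C$;
- if $B\notin C$, then $Y$ hides the arcs with head in $C$.

These properties pass to smaller coalitions, since $t\le n-1$.

Such a scheme defines a protocol for $\ell$ OLEs. Party $A$ sends the coordinates of $x=X(a)$ and of a uniform $r\in\mathbb F^J$ to the tails, and sends $\tau=c-D(r)$ to $B$. Party $B$ sends the coordinates of $y=Y(b)$ to the heads. One OLE per arc gives $z=x\circ y+r$, which the heads forward to $B$. Finally, $B$ outputs $\tau+D(z)=a\circ b+c$.

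**Lemma 2.** The protocol of an admissible scheme is perfectly private against adaptive passive corruptions, with a simulator polynomial in the description of the scheme.

*Proof.* We may give the adversary a party's entire view as soon as that party is corrupted. The pair $(x_e,r_e)$ is exposed when $A$ or the tail of $e$ is corrupted. The pair $(y_e,z_e)$ is exposed when $B$ or the head of $e$ is corrupted.

Whichever of $r_e,z_e$ is exposed first is uniform and independent of $x$, $y$ and the other masks. When the second is exposed, $x_e$ and $y_e$ are both known, so it is determined by $z_e=x_ey_e+r_e$. Consequently, for fixed inputs and given the history, $x$ and $y$ are independent. Each has its original distribution conditioned on its own exposed coordinates.

The simulator samples newly exposed values from these conditional distributions, using linear algebra. While $A$ is honest it uses $a=0$, which gives the same distribution because the exposed coordinates form a hidden set. Once $A$ is corrupted, it uses the true $a$ and samples coins consistent with the exposed coordinates. It treats $B$ in the same way.

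The value $\tau$ is exposed only if $A$ or $B$ is corrupted. It can then be computed as $c-D(r)$, or as the output of $B$ minus $D(z)$. ∎

Let $h$ be the binary entropy function. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 3.** Let $(H,H')$ be a split. Suppose a protocol for $\ell$ OLEs is reliable and private with error $\varepsilon\le1/4$, and makes at most $N$ calls between $H$ and $H'$. Then $\ell\le N+O(\varepsilon\ell+h(\varepsilon))$.

*Proof.* Let Alice run the parties in $H$, and let Bob run those in $H'$. The remaining parties are run in public: their coins, incoming messages and OLE outputs are placed in the transcript. An OLE involving a public party needs no oracle, because that party's input is known to both sides.

Alice sees exactly the view of the coalition $V\setminus H'$, and Bob sees that of $V\setminus H$. Both coalitions have size $t$. We thus have a private two-party protocol with at most $N$ OLE calls.

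Replace each call by a pre-distributed random OLE, using the standard conversion [Bea95] (Step 6 in Appendix A.2). This preserves privacy. A random OLE is a symmetric correlation, so it serves either direction.

Take uniform inputs $a,c,b\in\mathbb F^\ell$, and put $z=a\circ b+c$. Let $R_A$ and $R_B$ consist of each side's inputs, coins and pre-distributed values, and let $T$ be the transcript. Then $\mathsf I(R_A;R_B)=N\log q$. Each message is a function of its sender's variable and the earlier messages, so conditioning on it cannot increase this mutual information. Hence $\mathsf I(R_A;R_B\mid T)\le N\log q$.

First let $\varepsilon=0$. Since Bob can compute $z$,

$$N\log q\ \ge\ \mathsf I(a,c\,;z\mid T,b)=\mathsf H(z\mid T,b).$$

By privacy against Alice, $b$ is independent of $(a,c,T)$. Replacing $b$ by $b+(1,\dots,1)$ therefore preserves the joint distribution, and it replaces $z$ by $z+a$. So

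$$\mathsf H(z\mid T,b)=\mathsf H(z+a\mid T,b)\ \ge\ \mathsf H(a\mid T,b,z)=\ell\log q,$$

where the last equality is privacy against Bob.

For $\varepsilon>0$, each appeal to reliability or privacy replaces a distribution by one within distance $2\varepsilon$. By continuity of conditional entropy [AF04], this changes the conditional entropy of an $\mathbb F^\ell$-valued variable by $O(\varepsilon\ell\log q+h(\varepsilon))$. There are only a constant number of such replacements. ∎

*Proof of Theorem 2.* Algorithm 1 is the protocol of a product scheme of size one, in which $D$ sums the coordinates. If $\mu\ge1$, Lemma 1 shows that this scheme is admissible, and Lemma 2 applies. If $\mu=0$, Lemma 3 with $N=0$ and $\ell=1$ rules out every protocol whose error is below some absolute constant. ∎

### A.2 Proof of Theorem 3

In Algorithm 1, honest parties replace missing or malformed values by zero.

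**Lemma 4.** Let $\mu\ge1$, and let an active adversary control a set $C$ of at most $t$ parties.

- If $A$ or $B$ lies in $C$, Algorithm 1 perfectly emulates ideal OLE.
- Otherwise, it perfectly emulates the functionality in which the adversary learns nothing, chooses $\alpha,\beta,\gamma\in\mathbb F$, and $B$ receives $ab+c+\alpha a+\beta b+\gamma$.

*Proof.* If $A,B\in C$, the honest parties have no inputs or outputs, and the simulator simply runs them. Three cases remain.

*Case 1: $A\notin C$ and $B\in C$.* Let $S$ be the set of arcs with corrupted tail, and let $R=J\setminus S$. The adversary receives $x_S$, $r_S$ and $\tau$. By Lemma 1, $x_S$ can be sampled with $a=0$. Since $R\neq\varnothing$, the values $r_S$ and $\tau$ are uniform and independent of $x$. On arcs in $S$, the simulator follows the code of any honest head.

For each $e\in R$, the adversary determines a value $y_e$ and obtains $z_e=x_ey_e+r_e$. It may choose these values, and their order, adaptively. Given $x$, $r_S$ and $\tau$, the masks $r_R$ are uniform subject to a fixed sum. So all answers except the last are uniform and independent of $x$. The last answer is determined by

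$$\tau+\sum_{e\in S}r_e+\sum_{e\in R}z_e=\langle x_R,y_R\rangle+c.\tag{1}$$

When the last answer is due, the simulator knows all of $y_R$. Let $\mathcal Y_R$ be the restriction of $\mathcal Y$ to $R$.

- Suppose $y_R$ extends to some $\hat y\in\mathcal Y$. The right side of (1) equals $a\hat y_{BB}+c-\langle x_S,\hat y_S\rangle$. The simulator computes it by querying the ideal OLE at $\hat y_{BB}$.
- Suppose $y_R\notin\mathcal Y_R$. Given $x_S$, the vector $x_R$ is uniform on a coset of $(\mathcal Y_R)^\perp$. So the right side of (1) is uniform, and the simulator answers uniformly.

*Case 2: $A\in C$ and $B\notin C$.* Write $y=by^1+y^0$, where $y^1$ comes from Lemma 1 and $y^0$ is a uniform encoding of zero. Honest heads send their results only to $B$. Hence the adversary's view depends on $y$ only through $y^0$, which the simulator samples. Each $z_e$ received by $B$ is an affine function of $b$ whose coefficients the simulator knows. The output of $B$ is therefore $a'b+c'$ for known $a',c'$, and the simulator submits $(a',c')$.

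*Case 3: $A,B\notin C$.* Write $y=by^1+y^0$ as above, and $x=ax^1+x^0$ with $x^0$ uniform in $\mathcal X_0$. The adversary sees only coordinates of $x^0$ and $y^0$, uniform masks, and OLE outputs from honest tails. Each such output is uniform, because its mask appears nowhere else in the view. So the simulator can sample $x^0$, $y^0$ and the whole view without the inputs.

Consider the difference between the value that $B$ receives for arc $e$ and the correct value $x_ey_e+r_e$.

- If both ends are honest, it is zero.
- If only the tail is corrupted, and it inputs $(x'_e,r'_e)$, the difference is $(x'_e-x^0_e)(by^1_e+y^0_e)+r'_e-r_e$.
- If only the head is corrupted, and it inputs $y'_e$, receives $z'_e$ and reports $z''_e$, the difference is $z''_e-z'_e+(ax^1_e+x^0_e)(y'_e-y^0_e)$.
- If both ends are corrupted and the head reports $z''_e$, the difference is $z''_e-x^0_ey^0_e-r_e$.

The sum has the form $\alpha a+\beta b+\gamma$, with coefficients known to the simulator. ∎

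The actively secure protocol is as follows. After Step 1, all messages use the private channel between $A$ and $B$. A party that aborts sends abort symbols of the same length in place of its remaining messages, and $B$ outputs $\bot$.

1. Run Algorithm 1 three times on uniform inputs $(a_i,c_i)$ and $b_i$. Party $B$ obtains $z_1,z_2,z_3$.
2. $B$ sends $\delta=b_2-b_1$ and a uniform $\rho\in\mathbb F$.
3. $A$ computes $a^*=a_2+\rho a_1$ and $c^*=c_2+\rho c_1+a_2\delta$. It sends $a^*$ and $m=c^*+a_3$.
4. $B$ sends $c^\circ=z_2+\rho z_1-a^*b_1$. Party $A$ aborts unless $c^\circ=c^*$.
5. $A$ sends $(a_3,c_3)$. Party $B$ aborts unless $z_3=a_3b_3+c_3$ and $m=c^\circ+a_3$.
6. $B$ sends $\bar b=b-b_1$. Party $A$ replies with $\bar a=a-a_1$ and $\bar c=a\bar b+c-c_1$. Party $B$ outputs $\bar ab_1+z_1+\bar c$.

An honest execution outputs $ab+c$. The simulators of Lemma 4 are perfect and straight-line, so we may replace the three runs by the functionality in that lemma. The case $A,B\in C$ is again immediate.

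*Both $A$ and $B$ are honest.* Run $i$ has error $\eta_i=\alpha_ia_i+\beta_ib_i+\gamma_i$, with coefficients independent of the inputs. The simulator aborts if and only if one of the nine coefficients is nonzero. If all are zero, the real output is correct.

Otherwise some $\eta_i$ is nonzero, except with probability $1/q$. If $(\eta_1,\eta_2)\ne(0,0)$, then $c^\circ-c^*=\eta_2+\rho\eta_1$ is nonzero except with probability $1/q$, and Step 4 aborts. If only $\eta_3$ is nonzero, Step 5 aborts. The error is at most $2/q$.

*Only $B$ is corrupted among the two.* The simulator records the $b_i$, returns uniform $z_i$, and sends uniform $a^*$ and $m$. In the real execution these values are also uniform, and they are independent of $a_1$. With $\Delta=\delta-b_2+b_1$, we have

$$c^*=z_2+\rho z_1-a^*b_1+(a^*-\rho a_1)\Delta.$$

If $\rho\Delta\ne0$, then $c^*$ is uniform given the view. Party $A$ then aborts except with probability $1/q$, and the simulator aborts.

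If $\rho\Delta=0$, the simulator knows $c^*$ and performs the check of Step 4. If the check passes, it sends $a_3=m-c^*$ and $c_3=z_3-a_3b_3$. In Step 6 it queries the ideal OLE at $b_1+\bar b$ and obtains $z$. It sends a uniform $\bar a$, which is correctly distributed because $a_1$ is still uniform, together with $\bar c=z-\bar ab_1-z_1$.

*Only $A$ is corrupted among the two.* The simulator records the pairs $(a_i,c_i)$ and sends uniform $\delta,\rho$. These are independent of $b_1$ and $b_3$. For the received $a^*$ and the correctly computed $c^*$,

$$c^\circ=(a_2+\rho a_1-a^*)\,b_1+c^*.$$

An opening in Step 5 that differs from $(a_3,c_3)$ passes with probability at most $1/q$, since $b_3$ is independent of the view.

If $a^*\ne a_2+\rho a_1$, then $c^\circ$ is uniform and independent of $m$. The true opening then also passes with probability only $1/q$. The simulator sends a uniform $c^\circ$ and aborts in Step 5, with error at most $2/q$.

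If $a^*=a_2+\rho a_1$, the simulator sends $c^\circ=c^*$. It continues if and only if the opening is the true one and $m=c^*+a_3$, which causes error at most $1/q$. It then sends a uniform $\bar b$. The real output is $(\bar a+a_1)(b-\bar b)+c_1+\bar c$, and the simulator submits the coefficients of this affine function of $b$. ∎

### A.3 Proof of Corollary 1

Every pair $(A,B)$ has $\mu\ge1$. Take $q=2^s\ge n$, with $s$ at least the security parameter in the active case. Realize OLE on the edges by (R1) or (R3). If an edge protocol aborts, an honest head uses the value zero, which corresponds to a corrupted tail inputting $(0,0)$. Theorem 2 or Theorem 3 then gives OLE between every pair.

One OLE gives one bit OT, even against active attacks. A sender with bits $(a_0,c_0)$ inputs uniform $a,c$ with traces $\mathrm{Tr}(a)=a_0$ and $\mathrm{Tr}(c)=c_0$. The receiver inputs $b\in\{0,1\}$ and outputs $\mathrm{Tr}(ab+c)=a_0b+c_0$.

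A corrupted sender's effective input is the pair of traces. A corrupted receiver sees a value that is uniform given its trace. If it uses $b\notin\{0,1\}$, then $\mathrm{Tr}(ab)$ is uniform given $\mathrm{Tr}(a)$, so it learns nothing.

All pairs now have OT, and (R3) completes the proof. ∎

### A.4 Proof of Theorem 4

Apply Lemma 3 to a split with $\mu$ edges. It gives $\ell_i\le\mu N_i+o(\ell_i)$, so $\mathrm{Cap}_q\le\mu$.

For the lower bound, assume $\mu\ge1$. We build an admissible product scheme from two standard ingredients.

**Packed sharing [FY92].** Let $t_X,t_Y\ge0$ with $t_X+t_Y<N\le q/2$, and put $\ell=\lceil(N-t_X-t_Y)/2\rceil$. Store $a$ and $b$ at $\ell$ fixed points of uniform polynomials of degrees at most $t_X+\ell-1$ and $t_Y+\ell-1$. Evaluate both polynomials at $N$ other points.

Their product has degree at most $N-1$, so interpolation recovers $a\circ b$. This gives a product scheme $\mathrm{Sh}(N,t_X,t_Y)$ of size $\ell$. Its encoder $X$ hides any $t_X$ positions, and its encoder $Y$ hides any $t_Y$ positions.

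**Composition.** Take an outer scheme of size $\ell$ on $N$ positions, and $N$ inner schemes of size $\ell'$. Run $\ell'$ independent copies of the outer scheme, and encode the $\ell'$ symbols at position $i$ with the $i$-th inner scheme. The result has size $\ell\ell'$. Larger inner schemes can be cut down to a common size by fixing some inputs to zero.

The composite encoder $X$ hides a set $S$ whenever the outer $X$ hides

$$\{i:\text{the $i$-th inner $X$ does not hide its part of }S\}.$$

Indeed, given the outer symbols, the inner encodings are independent, and the parts at all other positions have fixed distributions. The same holds for $Y$.

**Neighborhood schemes.** Fix a multiplicity $M\ge1$. For a $k$-set $H\ni A$, let $d_H(v)$ be the number of neighbors of $v$ in $H$, with $d_H(v)=\infty$ for $v\in H$. Call a scheme *good for $H$* if its encoder $X$ hides the arcs with tail outside $H$.

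For an integer $d\ge1$, take $M$ copies of each non-loop arc into $v$, together with $d$ loops at $v$. On these $N=M\deg(v)+d$ arcs, define

$$\mathrm{Nb}(v,d)=\mathrm{Sh}(N,N-d,0).$$

This scheme has size $\lceil d/2\rceil$. It is good for $H$ if $Md_H(v)\ge d$, because at least $d$ of its arcs then have their tail in $H$.

For $1\le j\le k-1$, let $\Pi(d,j)$ be the composition of the outer scheme $\mathrm{Sh}(n-1,\,k-1-j,\,t)$ with the inner schemes $\mathrm{Nb}(v,d)$, $v\ne B$. It has these properties.

- **(a)** Its size is $\lceil j/2\rceil\lceil d/2\rceil\ge dj/4$, and it calls each edge at most $2M$ times.
- **(b)** It is good for $H$ if at most $k-1-j$ nodes $v\ne B$ have $Md_H(v)<d$.
- **(c)** Its encoder $Y$ hides the arcs with head in any $t$-set that excludes $B$.

The scheme $\mathrm{Nb}(B,d)$ also satisfies (c), since all its arcs have head $B$.

**Choosing the scales.** The best parameters $(d,j)$ depend on $H$, so we combine several choices. We use the following fact twice. If $w_1\ge\dots\ge w_r\ge0$, then

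$$\sum_{i\le r}w_i\le\sum_{j\le r,\ j\text{ a power of }2}j\,w_j.\tag{2}$$

Here $1$ counts as a power of two.

Fix $H$. Let $w_1\ge\dots\ge w_{k-1}$ be the $k-1$ smallest values of $d_H(v)$ over $v\ne B$. Then

$$d_H(B)+w_1+\dots+w_{k-1}\ge\mu.$$

This is clear if $B\in H$. Otherwise, since $n\ge2k$, the corresponding nodes lie outside $H$, and together with $B$ they form the second set of a split.

By (2), the $L$ numbers

$$d_H(B)\qquad\text{and}\qquad j\,w_j\quad(j\le k-1\text{ a power of two})$$

sum to at least $\mu$. Sort them in decreasing order and apply (2) again. There are $L'$ powers of two up to $L$, so

$$\text{for some power of two }s\le L,\text{ at least }s\text{ of these numbers are at least }\frac{\mu}{sL'}.\tag{3}$$

**The construction.** Let $P$ be the least power of two with $P\ge(k-1)L$, and set $M=PL'$. For each power of two $s\le L$, consider the $L$ schemes

$$\mathrm{Nb}\Big(B,\frac{P\mu}{s}\Big)\qquad\text{and}\qquad\Pi\Big(\frac{P\mu}{sj},\,j\Big)\quad(j\le k-1\text{ a power of two}).$$

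All parameters are positive integers, and each scheme has size at least $P\mu/(4s)$.

Compose these schemes with the outer scheme $\mathrm{Sh}(L,L-s,0)$. The result $\Pi_s$ has size at least $P\mu/8$. Then compose the $L'$ schemes $\Pi_s$ with $\mathrm{Sh}(L',L'-1,0)$. The final scheme also has size at least $P\mu/8$.

**Admissibility.** The condition on $Y$ follows from (c), because every scheme in the displayed lists hides the relevant arcs.

For $X$, fix $H$ and take $s$ from (3).

- If $d_H(B)\ge\mu/(sL')$, then $Md_H(B)\ge P\mu/s$. So $\mathrm{Nb}(B,P\mu/s)$ is good for $H$.
- If $jw_j\ge\mu/(sL')$, then $Mw_j\ge P\mu/(sj)$. At most $k-1-j$ nodes $v\ne B$ have $d_H(v)<w_j$. So $\Pi(P\mu/(sj),j)$ is good for $H$, by (b).

Thus at least $s$ of the $L$ inner schemes of $\Pi_s$ are good for $H$. It follows that $\Pi_s$ is good for $H$, and hence so is the final scheme.

**Rate.** Each edge is called at most $2MLL'=2PLL'^2$ times. By Lemma 2 and repetition, the rate $\mu/(16LL'^2)$ is achievable.

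Finally, $L'\le L\le k$, $P\le2k^2$ and $\mu\le k^2$. Every packed sharing therefore has length at most $2k^3n+2k^4\le n^4/2$. So $q\ge n^4$ suffices, and the scheme has polynomial size. ∎

### A.5 Proof of Theorem 5

*Part 1.* The probability that some two disjoint $k$-sets have no edge between them is at most

$$\binom nk^2(1-p)^{k^2}\le\zeta^{-2}e^{-pk^2}\le\zeta.$$

Outside this event, $\mu\ge1$ for all pairs, and Theorem 2 applies.

*Part 2.* Since $48p^\star\le p\le1$, we have $k\ge48$. Fix a $k$-set $H$, and call $v\notin H$ *deficient* if $d_H(v)<pk/2$. By the Chernoff bound, this has probability at most $e^{-pk/8}$, independently for different $v$. The probability that some $H$ has $\lceil k/2\rceil$ deficient nodes is therefore at most

$$\binom nk\binom n{\lceil k/2\rceil}e^{-pk^2/16}\le\zeta^{-2}\zeta^3=\zeta.$$

Outside this event, take $M=1$, $d=\lceil pk/2\rceil$ and $j=\lfloor k/2\rfloor$. Then $k-1-j=\lceil k/2\rceil-1$, so $\Pi(d,j)$ is admissible for every pair by (b) and (c). Its packed sharings have length at most $2n\le q/2$. Its size is at least $(pk/4)(k/5)$, and it calls each edge at most twice. Hence $\mathrm{Cap}_q\ge pk^2/40$.

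For the upper bound, fix one split for each ordered pair $(A,B)$. It has more than $2pk^2$ edges with probability at most $e^{-pk^2/3}\le\zeta^{16}$. There are at most $n^2\le\zeta^{-2}$ pairs. So, except with probability $\zeta$, all pairs satisfy $\mathrm{Cap}_q\le\mu\le2pk^2$. ∎

## Appendix B. Required resources of Algorithm 1

**Communication cost.** There are $2|E|+n$ arcs, of which $n$ are loops. The algorithm makes $2|E|$ OLE calls in one parallel round and sends $O(|E|+n)$ field elements over ordinary channels. With $q=2^{\lceil\log_2n\rceil}$, reduction (R1) gives $O(\log n)$ bit OTs per edge.

**Computational cost.** Party $B$ evaluates one polynomial at $n$ points, and $A$ solves one Vandermonde system. Each needs $O(n^2)$ field operations in total. Every other party only relays values and makes two OLE calls per incident edge.
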